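# When Does the Rashomon Set Contain the Best Model?

Claude

*Autonomous unpublished manuscript*

***Abstract*—One way to choose the Rashomon parameter is to keep every model whose Clopper-Pearson interval, at confidence $1-\delta$, overlaps that of the empirical risk minimizer. This rule makes the retained models indistinguishable, but says nothing about the discarded ones. We determine how likely it is to discard the best model. For two models on a shared test set, the worst-case probability is exactly $\delta/2$. For $K$ models, the union bound becomes vacuous at $K=2/\delta$. We prove that the true threshold is $K\approx(2/\delta)^e$, where $e=2.718\ldots$ Below it, the rule is reliable for every sample size and every dependence among the models' errors. We also find the Gaussian shape of the transition, the corresponding threshold for VC classes, and the exact error exponent for independent test sets. The main tool is a finite-sample extremal inequality for pairs of binomial tails.**

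## I. Introduction

The *Rashomon set* collects the models whose loss on a learning task is at most a parameter $\epsilon$ [1]–[3]. Monteiro Paes, Cruz, Calmon, and Diaz [4] proposed a statistical rule for choosing $\epsilon$: increase it for as long as the confidence intervals of all the included models overlap. Their Clopper-Pearson (CP) version of the rule has since been used to compare medical classifiers [5].

This rule controls how similar the retained models look. A data scientist who searches among them for a fair or interpretable model also needs to know that the truly accurate models were retained. That is not automatic. The set is anchored at the empirical risk minimizer, and one lucky competitor can push the best model out.

We therefore ask: "*Does the Rashomon set contain the best model?*" For $K$ models with intervals of confidence $1-\delta$, the only guarantee we know of is the union bound, which limits the failure probability to $K\delta/2$. This leads to a second question: "*How many models can be compared before the rule fails?*" We show that the answer is about $(2/\delta)^e$. Equivalently, the multiplicity correction that the rule needs is $\delta\approx K^{-1/e}$, far milder than Bonferroni's $\delta\approx K^{-1}$.

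**Related work.** Fisher *et al.* [2] and Semenova *et al.* [3] relate true and empirical Rashomon sets through concentration inequalities. Cui and Yang [6] construct inner and outer Rashomon sets from simultaneous confidence bounds. Subset selection and model confidence sets [7]–[10] use procedures designed to retain the best candidate. We instead determine the worst-case behavior of the overlap rule itself. Interval overlap has been studied for two means under normal approximations [11], [12]. Our bounds hold at every sample size, and show that the normal approximation gives the wrong worst-case exponent.

The closest mathematical precedent comes from channel coding. A uniform input achieves at least a fraction $(e\log 2)/2$ of the capacity of any binary-input channel, and very noisy Z-channels are extremal [13], [14]. Our Proposition 2 can be viewed as a counterpart of this extremality for exact binomial tails. The same constant reappears in Theorem 3.

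### A. Setup & notation

A class $\mathcal H$ is fixed before an i.i.d. test set of size $n$ is drawn. Unless stated otherwise, all models share this test set and the loss is the 0-1 loss. We write $L(h)$ and $\hat L(h)$ for the population and empirical losses, and $N(h)\triangleq n\hat L(h)$. We fix a minimizer $h^*$ of $L$ and set $L^*\triangleq L(h^*)$. The true Rashomon set is $\mathcal R(\epsilon)\triangleq\{h\in\mathcal H:L(h)\le\epsilon\}$.

Logarithms are natural. We denote by $\Phi$ the standard normal distribution function, and by $G_a$ that of the gamma law with shape $a$ and unit scale. For an integer $m\ge1$, $G_m(\lambda)=\Pr(\mathrm{Poisson}(\lambda)\ge m)$. For $\delta\in(0,1)$, let
$$\alpha\triangleq\delta/2,\qquad t\triangleq\log(2/\delta).$$
Define the binomial tails
$$A_x(p)\triangleq\Pr(\mathrm{Bin}(n,p)\le x),\qquad B_x(p)\triangleq\Pr(\mathrm{Bin}(n,p)\ge x).$$
The CP interval for $x$ errors is
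$$[l(x),u(x)]\triangleq\{p:A_x(p)\ge\alpha,\ B_x(p)\ge\alpha\}.$$
Both endpoints increase with $x$. We write $x\prec y$ when $u(x)<l(y)$, which forces $x<y$.

**Definition 1** (Overlap Rashomon set, after [4, Thm. 3])**.**
$$\hat{\mathcal R}_\delta\triangleq\{h\in\mathcal H:\text{no }g\in\mathcal H\text{ has }N(g)\prec N(h)\}.$$

This is the largest empirical Rashomon set whose CP intervals overlap pairwise. It grows as $\delta$ decreases.

**Definition 2** (Miss probability)**.** For $K\ge2$ and a relative tolerance $\gamma\ge0$,
$$M(K,\delta,\gamma)\triangleq\sup\Pr\Big(\hat{\mathcal R}_\delta\cap\mathcal R\big((1+\gamma)L^*\big)=\emptyset\Big).$$
The supremum is over all sample sizes, distributions, and classes of $K$ models. We abbreviate $M(K,\delta)\triangleq M(K,\delta,0)$.

The empirical risk minimizer is always retained, so a miss implies the event
$$F_\gamma\triangleq\{\exists h:\ L(h)\ge(1+\gamma)L^*,\ N(h)\prec N(h^*)\}.$$
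All our upper bounds are proved for $\Pr(F_\gamma)$. Note that $F_0=\{h^*\notin\hat{\mathcal R}_\delta\}$.

### B. Overview of Main Results

We treat two models in Section II, finite classes in Section III, and other evaluation settings in Section IV. Section V applies the results to the choice of $\delta$. Proofs are in the appendices. Our **main contributions** are:

- We show that disjoint CP intervals force the exact paired test to reject, and deduce that $M(2,\delta)=\delta/2$ (Theorem 1).
- We determine $M(K,\delta,\gamma)$ up to an error that vanishes as $\delta\to0$, uniformly in $K$ and $\gamma$. It passes from 0 to 1 around $K=(2/\delta)^{e(1+\gamma)}$ (Theorem 2).
- We find the exact error exponent for independent test sets (Theorem 3) and the sharp threshold for VC classes (Theorem 4).

## II. Two-model comparison via interval overlap

The overlap rule ignores which test points each model gets wrong. Nevertheless, it never separates two models that McNemar's exact test, which uses this information, fails to separate.

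**Proposition 1.** *Suppose that $N(h_1)\prec N(h_2)$. Let $a$ count the test points on which only $h_1$ errs, and $b$ those on which only $h_2$ errs. Then*
$$\Pr\big(\mathrm{Bin}(a+b,1/2)\le a\big)<\delta/2.$$

**Theorem 1** (Exact Miss Probability for Two Models)**.** *For every $\delta\in(0,1)$, $M(2,\delta)=\delta/2$.*

In particular, declaring two losses different when their CP intervals are disjoint is a valid test of level $\delta$, for every sample size and any dependence between the two models. The union bound gives only $2\delta$.

## III. Best model retention in finite classes

Applying Theorem 1 to each competitor gives $M(K,\delta)\le(K-1)\delta/2$. This is wasteful, because it counts the bad luck of $h^*$ once per competitor. To count it only once, we need to know how lucky a competitor must be when $h^*$ performs typically.

The function $a\mapsto G_a(t)$ is continuous and strictly decreases to 0, and $G_1(t)=1-\alpha>\alpha$. Hence there is a unique $r=r(\delta)>1$ with
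$$G_r(t)=\alpha.\tag{1}$$
Lemma 2 in Appendix B shows that $r=et-\frac12\log t+O(1)$ as $\delta\to0$.

**Proposition 2** (Extremal Tail Inequality)**.** *Let $x\prec y$ and $p\in(0,1)$. If $A_x(p)\le\alpha$, then*
$$B_y(p)\le G_r\big(-\log A_x(p)\big).\tag{2}$$

The function $G_r$ does not depend on $n$, $x$, or $y$. When $r$ is an integer, the two sides of (2) agree in the limit $x=0$, $y=r$, $np\to\lambda$. The extremal configuration is thus a competitor with a perfect score on a task where errors are rare.

**Theorem 2** (Sharp Threshold)**.** *Let $K\ge2$, $\delta\in(0,1)$, and $\gamma\ge0$. With $c=1+\gamma$ and $m=\lfloor r\rfloor+1$,*
$$M(K,\delta,\gamma)\le\inf_{\lambda\ge t}\big[G_r(\lambda)+(K-1)e^{-c\lambda}\big],\tag{3}$$
$$M(K,\delta,\gamma)\ge\sup_{\lambda>0}G_m(\lambda)\big[1-(1-e^{-c\lambda})^{K-1}\big].\tag{4}$$
*Consequently, as $\delta\to0$, uniformly in $K$ and $\gamma$,*
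$$M(K,\delta,\gamma)=\Phi\left(\frac{\frac{\log K}{1+\gamma}-et}{\sqrt{et}}\right)+O\left(\frac{\log t}{\sqrt t}\right).\tag{5}$$

Suppose that $K=\lceil(2/\delta)^s\rceil$ and $\delta\to0$. If $s<e$, the best model is retained with probability tending to one. If $s>e$, the rule can fail, and the failure is more than a broken tie. In the worst case, the loss of the best retained model is $s/e+o(1)$ times the optimum.

*Remark 1.* The constant has a short informal explanation. The interval of a perfect score separates from that of $h^*$ once $h^*$ makes about $et$ errors. If that many errors are typical for $h^*$, each competitor has a perfect score with probability at most about $e^{-et}=(\delta/2)^e$. Proposition 2 shows that no other way of excluding $h^*$ is cheaper.

## IV. Best model retention in other settings

**Independent test sets.** Suppose that each model has its own independent sample of size $n$, as in [4, Sec. II]. Let $M_{\rm ind}(K,\delta)$ be the resulting miss probability for $\gamma=0$. Theorem 2 holds in this setting with the same proof, and we can also identify the rate of decay below the threshold.

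**Theorem 3** (Exact Error Exponent)**.** *For all $K\ge2$ and $\delta\in(0,1)$,*
$$M_{\rm ind}(K,\delta)\le2\min_{0\le\rho\le1}(K-1)^\rho(1+\rho)^{-r},\tag{6}$$
$$M_{\rm ind}(2,\delta)\le\alpha^2+2^{1-r}\big(1-G_r(2t)\big).\tag{7}$$
*If $\delta\to0$ and $(\log K)/t\to s\in[0,e]$, then $M_{\rm ind}(K,\delta)=\delta^{E(s)+o(1)}$, where*
$$E(s)=\begin{cases}e\log2-s,&0\le s\le e/2,\\ s-e\log s,&e/2\le s\le e.\end{cases}$$

For two models, the normal approximation predicts $\Phi(\sqrt2\,\Phi^{-1}(\alpha))=\delta^{2+o(1)}$. The true worst-case exponent is $e\log2=1.884\ldots$

*Remark 2.* At $\delta=0.05$ we have $8.3<r<9$, so (7) is at most $0.025^2+2^{-7.3}(1-G_9(2t))<0.005$. Thus two independent, identically distributed binomial counts have disjoint 95% CP intervals with probability below $0.01$, for every $n$. This is a finite-sample version of a rule of thumb for normal means [12].

**Infinite classes.** The same constant governs classes of finite VC dimension. We make the usual measurability assumptions.

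**Theorem 4** (Sharp Threshold for VC Classes)**.** *Fix $\eta\in(0,1)$. Let $d\ge1$, let $n/d\to\infty$, and set $D=d\log(n/d)$. Consider binary classes of VC dimension at most $d$ and distributions with $L^*\le1/2$.*

1) *If $\log(2/\delta)\ge(1+\eta)D/e$, then $\Pr(h^*\notin\hat{\mathcal R}_\delta)\to0$ uniformly over these classes and distributions.*
2) *If $\log(2/\delta)\le(1-\eta)D/e$, there are such classes and distributions for which $\hat{\mathcal R}_\delta$ contains no optimal model with probability tending to one.*

In particular, no fixed $\delta$ protects all classes of VC dimension one.

**Bounded losses.** For losses in $[0,1]$, the authors of [4] use the Hoeffding intervals $\hat L(h)\pm\sqrt{t/(2n)}$. One may also round the CP interval outward, to $[l(\lfloor N(h)\rfloor),u(\lceil N(h)\rceil)]$. In either case, define $\hat{\mathcal R}_\delta$ and $F_\gamma$ using the new intervals.

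**Proposition 3.** *For losses in $[0,1]$, the following hold.*

1) *With rounded CP intervals, $\Pr(F_\gamma)$ is at most $e$ times the right side of (3). The threshold exponent is therefore still $e(1+\gamma)$.*
2) *With Hoeffding intervals, the threshold exponent for $\gamma=0$ is 4. If $K\le(2/\delta)^s$ with $s<4$, then $\Pr(F_0)\le2(\delta/2)^{(1-s/4)^2}$. If $K\ge(2/\delta)^s$ with fixed $s>4$, the worst-case miss probability tends to one as $\delta\to0$.*

## V. Confidence level selection

The rule in [4] converts a choice of $\delta$ into a Rashomon parameter. Theorem 2 supplies a criterion for choosing $\delta$.

**Corollary 1.** *Fix $\beta\in(0,1)$ and let $\kappa=(\log K)/(1+\gamma)\to\infty$. The infimum of $\log(2/\delta)$ subject to $M(K,\delta,\gamma)\le\beta$ is*
$$\frac1e\Big(\kappa+\Phi^{-1}(1-\beta)\sqrt\kappa\Big)+O(\log\kappa).$$

For a given $K$, one can use (3) directly. Suppose that the best of $10^6$ models must be retained with probability 95%. The union bound calls for $\delta=10^{-7}$. However, $\delta=4\times10^{-5}$ already gives $r>27$, and (3) with $\lambda=18$ yields
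$$M(10^6,\delta)\le G_{27}(18)+10^6e^{-18}<0.044.$$
A value of $\delta$ that is 400 times larger therefore suffices, whatever the size of the test set.

## VI. Concluding Remarks and Limitations

Interval overlap was introduced to make the members of a Rashomon set indistinguishable. We have shown that it also protects the best model against about $(2/\delta)^e$ competitors, and that this exponent is sharp.

Our lower bounds are worst-case statements. Those for the threshold $e$ use tasks with rare errors, and a particular task may tolerate more models. At conventional values of $\delta$, the explicit bounds should be preferred to the approximation (5). For a shared test set, we have not determined the exact error exponent when $0<s<e$. We also require the class to be chosen independently of the test set. Finally, we do not claim that overlap gives the smallest set containing the best model, since dedicated procedures [7]–[10] may retain fewer models.

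## Appendix A: Two Models

We use three conventions in all the proofs. First, a random variable $V$ is a *p-value* if $\Pr(V\le v)\le v$ for all $v\in[0,1]$. Second, we assume $0<L^*<1$, since otherwise $\Pr(F_\gamma)=0$. Third, some of our examples have tied losses. In each of them, an arbitrarily small change of the distribution makes $h^*$ the unique minimizer. This turns $F_0$ into a miss and, for fixed $n$, changes its probability arbitrarily little.

For $0\le x<y\le n$,
$$-A_x'(p)=c_1p^x(1-p)^{n-x-1},\qquad B_y'(p)=c_2p^{y-1}(1-p)^{n-y},\tag{8}$$
where $c_1,c_2>0$ do not depend on $p$. Thus $A_x$ decreases from 1 to 0 and $B_y$ increases from 0 to 1. Let $\tau_n(x,y)$ be their common value at the point where they cross. Then $x\prec y$ if and only if $\tau_n(x,y)<\alpha$.

**Lemma 1.** *Both $\tau_{n+1}(x,y)$ and $\tau_{n+1}(x+1,y+1)$ are at least $\tau_n(x,y)$.*

*Proof.* Let $U_{j:n}$ be the $j$th smallest of $n$ independent uniform variables on $[0,1]$. Consider testing the law of $U_{x+1:n}$ against that of $U_{y:n}$ from one observation. Thresholding at $p$ has error probabilities
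$$\Pr(U_{x+1:n}>p)=A_x(p),\qquad\Pr(U_{y:n}\le p)=B_y(p).$$
By (8), the likelihood ratio is proportional to $(p/(1-p))^{y-x-1}$, which is nondecreasing. The Neyman-Pearson lemma therefore identifies $\tau_n(x,y)$ as the minimum, over randomized tests, of the larger error probability.

Given the maximum $Z$ of $n+1$ uniform variables, the others are independent and uniform on $[0,Z]$. Hence, for $j\le n$, $U_{j:n+1}$ has the law of $ZU_{j:n}$ with independent factors. Any test for the problem with $n+1$ can thus be simulated in the problem with $n$, by multiplying the observation by $Z$. This proves the first inequality. The second follows from the first and the symmetry $\tau_n(x,y)=\tau_n(n-y,n-x)$. □

### A. Proof of Proposition 1

We have $a<b$. On the $a+b$ points where exactly one model errs, the two tails cross at $p=1/2$ by symmetry. Hence
$$\tau_{a+b}(a,b)=\Pr(\mathrm{Bin}(a+b,1/2)\le a).$$
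Add the remaining test points one at a time. Each increases both error counts or neither, so Lemma 1 gives $\tau_{a+b}(a,b)\le\tau_n(N(h_1),N(h_2))<\alpha$. □

### B. Proof of Theorem 1

Let $h_2=h^*$, and let $h_1$ be the other model. Given $a+b$, the count $a$ is binomial with success probability at least $1/2$. The tail in Proposition 1 is therefore a p-value, and $\Pr(F_0)\le\alpha$.

Conversely, take two complementary binary classifiers, each with loss $1/2$. Their counts are $x$ and $n-x$, and $x\prec n-x$ exactly when $A_x(1/2)<\alpha$. This event has probability at least $\alpha-\max_j\binom nj2^{-n}$, which tends to $\alpha$. □

## Appendix B: Finite Classes

**Lemma 2.** *For all $\delta$, $r\le et$. As $t\to\infty$, $r=et-\frac12\log t+O(1)$. Moreover, for $a\in\{r,\lfloor r\rfloor+1\}$,*
$$\sup_{\lambda>0}\left|G_a(\lambda)-\Phi\left(\frac{\lambda-et}{\sqrt{et}}\right)\right|=O\left(\frac{\log t}{\sqrt t}\right).\tag{9}$$

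*Proof.* The Chernoff bound $G_a(t)\le e^{-t}(et/a)^a$, valid for $a\ge t$, gives $r\le et$. Next,
$$e^tG_a(t)=\sum_{j\ge0}\frac{t^{a+j}}{\Gamma(a+j+1)}.$$
Let $a=et-v$ with $0\le v\le\log t$. For large $t$, consecutive terms have ratio at most $1/2$. Stirling's formula then gives
$$\log\big(e^tG_a(t)\big)=a\log\frac{et}a-\frac12\log a+O(1)=v-\frac12\log t+O(1).$$
By (1), $r$ is the zero of the left side, which proves the expansion. Finally, (9) follows for the integer shapes $\lfloor r\rfloor$ and $\lfloor r\rfloor+1$ from the Berry-Esseen theorem, since both equal $et+O(\log t)$. The function $G_r$ lies between these two distribution functions. □

### A. Proof of Proposition 2

We use the classical device of counting sign changes of a derivative, as in [16]. Put $\theta=\log(p/(1-p))$ and $\Lambda(\theta)=-\log A_x(p)$. Then $\Lambda$ is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$.

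*Step 1: $\Lambda$ is log-concave.* We have $dp/d\theta=p(1-p)$ and $A_x(p)=(1-p)^n\sum_{j\le x}\binom nje^{j\theta}$. By (8),
$$\Lambda'(\theta)=\frac{c_1e^{(x+1)\theta}}{(1+e^\theta)\sum_{j=0}^x\binom nje^{j\theta}}.$$
The logarithm of a positive combination of exponentials is convex, so $\Lambda'$ is log-concave. The integral of a log-concave function over $(-\infty,\theta]$ is log-concave in $\theta$ [15]. Hence $\Lambda$ is log-concave.

*Step 2: comparison of densities.* Define a distribution function $T$ on $(0,\infty)$ by $T(\Lambda(\theta))=B_y(p)$. By (8),
$$T'(\Lambda)=\frac{A_x(p)B_y'(p)}{-A_x'(p)}=\frac{c_2}{c_1}e^{-\Lambda}e^{(y-x-1)\theta}.$$
Since $G_r'(\Lambda)=e^{-\Lambda}\Lambda^{r-1}/\Gamma(r)$,
$$\log\frac{T'(\Lambda(\theta))}{G_r'(\Lambda(\theta))}=\text{const}+(y-x-1)\theta-(r-1)\log\Lambda(\theta).$$
This is convex in $\theta$, by Step 1 and $r>1$. Therefore, for $\Delta=T-G_r$, the set $\{\lambda:\Delta'(\lambda)<0\}$ is an interval.

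*Step 3: sign changes.* The function $\Delta$ tends to 0 at both ends of $(0,\infty)$. Since $A_x(u(x))=e^{-t}$ and $u(x)<l(y)$,
$$T(t)=B_y(u(x))<\alpha=G_r(t).$$
Suppose that $\Delta(\lambda_1)>0$ for some $\lambda_1>t$. Then $\Delta'$ is negative somewhere in $(0,t)$, positive somewhere in $(t,\lambda_1)$, and negative somewhere in $(\lambda_1,\infty)$. This contradicts Step 2. Thus $T\le G_r$ on $[t,\infty)$, which is (2). □

We record a consequence. For $x\prec y$, $p\in(0,1)$, and $\lambda\ge t$,
$$B_y(p)>G_r(\lambda)\quad\Longrightarrow\quad A_x(p)<e^{-\lambda}.\tag{10}$$
Indeed, the hypothesis gives $B_y(p)>\alpha$. Hence $p>l(y)>u(x)$, and (2) applies.

### B. Proof of Theorem 2

*Upper bound.* We assign different error levels to $h^*$ and to its competitors, an idea familiar from best-arm identification [17]. Let $p=L^*$, and consider the p-values
$$V=B_{N(h^*)}(p),\qquad W_h=A_{N(h)}(L(h)).$$
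Fix $\lambda\ge t$. Suppose that $V>G_r(\lambda)$ and that $h$ witnesses $F_\gamma$. With $x=N(h)$, (10) gives $A_x(p)<e^{-\lambda}$.

By (8), $A_x$ is the survival function of a log-concave density, so it is log-concave [15]. Since $A_x(0)=1$ and $cp\le L(h)\le1$,
$$W_h\le A_x(cp)\le A_x(p)^c<e^{-c\lambda}.$$
We have shown that
$$F_\gamma\subseteq\{V\le G_r(\lambda)\}\cup\bigcup_{h\ne h^*}\{W_h\le e^{-c\lambda}\},\tag{11}$$
and (3) follows.

*Lower bound.* Let the input have $K$ independent binary coordinates, let the label be 0, and let each model output one coordinate. Give $h^*$ loss $\lambda/n$ and every other model loss $\mu/n$, where $\mu>c\lambda$. Then $\mathcal R(cL^*)=\{h^*\}$.

Since $u(0)=1-e^{-t/n}$, the Poisson limit gives $B_m(u(0))\to G_m(t)<\alpha$ as $n\to\infty$. Hence $0\prec m$ for large $n$. A miss then occurs whenever $N(h^*)\ge m$ and some competitor makes no errors. The probability of this event tends to
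$$G_m(\lambda)\big[1-(1-e^{-\mu})^{K-1}\big].$$
Letting $\mu\downarrow c\lambda$ proves (4). The counts in this example are independent, so (4) also holds for independent test sets.

*Normal approximation.* Let $\kappa=(\log K)/c$. Shifting $\lambda$ by $\log t$ changes the normal term in (9) by $O(\log t/\sqrt t)$.

In (3), take $\lambda=\max\{t,\kappa+\log t\}$. For $t\ge1$, this gives
$$M(K,\delta,\gamma)\le G_r(\kappa+\log t)+e^{-t}+1/t.$$
By (9), this is the upper half of (5).

If $\kappa>\log t$, take $\lambda=\kappa-\log t$ in (4). Then $(K-1)e^{-c\lambda}\ge t/2$, so
$$M(K,\delta,\gamma)\ge G_m(\kappa-\log t)\,(1-e^{-t/2}).$$
By (9), this is the lower half of (5). If $\kappa\le\log t$, the normal term in (5) is $O(1/\sqrt t)$, and the lower half is trivial. □

### C. Proof of Corollary 1

Let $z=\Phi^{-1}(1-\beta)$ and take $et=\kappa+z\sqrt\kappa\pm C\log\kappa$. The argument of $\Phi$ in (5) is then
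$$-z\mp C\frac{\log\kappa}{\sqrt\kappa}+O(\kappa^{-1/2}).$$
For a sufficiently large constant $C$ and all large $\kappa$, the miss probability is below $\beta$ at the larger value of $t$ and above $\beta$ at the smaller one. Since it is nonincreasing in $t$, the claim follows. □

## Appendix C: Other Settings

### A. Proof of Theorem 3

Let $p=L^*$, $V=B_{N(h^*)}(p)$, and now $W_h=A_{N(h)}(p)$ for $h\ne h^*$. These variables are independent, and they are p-values because $L(h)\ge p$. Define
$$\mathcal D_1=\{(w,v)\in(0,1]^2:w\le\alpha,\ v\le G_r(-\log w)\},$$
and let $\mathcal D_2$ be its reflection in the diagonal.

Suppose that $x=N(h)\prec y=N(h^*)$. Then $p>u(x)$ or $p<l(y)$. In the first case, Proposition 2 gives $(W_h,V)\in\mathcal D_1$. In the second, applying it to $(n-y,n-x,1-p)$ gives $(W_h,V)\in\mathcal D_2$. Both regions are closed under decreasing either coordinate. For an upper bound, we may therefore replace the p-values by independent uniform variables.

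Integration by parts shows that each region has area
$$\int_t^\infty G_r(\lambda)e^{-\lambda}\,d\lambda=\alpha^2+2^{-r}\big(1-G_r(2t)\big).$$
Their intersection is $(0,\alpha]^2$, which proves (7). Extending the integral to $(0,\infty)$ shows that each area is at most $2^{-r}$.

For general $K$, note that $Z=G_r^{-1}(V)$ is gamma distributed with shape $r$. Membership in $\mathcal D_1$ requires $W_h\le e^{-Z}$. Following Gallager [18], we bound the probability that some pair lies in $\mathcal D_1$ by
$$\mathbb E\min\{1,(K-1)e^{-Z}\}\le(K-1)^\rho\,\mathbb Ee^{-\rho Z}=(K-1)^\rho(1+\rho)^{-r}.$$
The probability that some pair lies in $\mathcal D_2$ is at most
$$\min\{\alpha,(K-1)2^{-r}\}\le e^{-(1-\rho)t}(K-1)^\rho2^{-\rho r}\le(K-1)^\rho(1+\rho)^{-r}.$$
The last step uses $r\le et$ and the tangent bound at $\rho=1$,
$$\log(1+\rho)-\rho\log2\le(1-\rho)(\log2-\tfrac12)\le(1-\rho)/e.$$
This proves (6).

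Since $r/t\to e$, (6) gives an exponent of at least
$$\max_{0\le\rho\le1}\,[e\log(1+\rho)-\rho s]=E(s).$$
For the converse, set $v=\max\{s,e/2\}$ and take $\lambda=vt$ in (4). Stirling's formula gives
$$G_m(vt)\ge e^{-vt}\frac{(vt)^m}{m!}=e^{-t(v-e\log v+o(1))}.$$
The bracket in (4) is at least $(1-1/e)\min\{1,(K-1)e^{-vt}\}=e^{-t(v-s+o(1))}$. The two exponents sum to $2v-e\log v-s=E(s)$. □

### B. Proof of Theorem 4

Let $\mathrm{kl}$ denote binary relative entropy. Besides Sauer's lemma, we use three known facts.

- For $1\le x<n$, $A_x(p)\ge\Phi\big(\mathrm{sgn}(x/n-p)\sqrt{2n\,\mathrm{kl}(x/n,p)}\big)$ [16].
- If $jp>1$, then $\Pr(\mathrm{Bin}(j,p)\ge jp)>1/4$ [19].
- For $0\le a\le q$, a sample of size $n$ drawn without replacement from a binary population with mean $q$ has mean at most $a$ with probability at most $e^{-n\,\mathrm{kl}(a,q)}$ [20].

*Part 1.* By monotonicity, assume $t=(1+\eta)D/e$. Set $p=L^*$ and $\lambda=(1+\eta/2)D\ge t$. Lemma 2 gives $G_r(\lambda)\to0$.

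Let $x_0\ge0$ be the largest integer with $A_{x_0}(p)<e^{-\lambda}$. If there is none, (10) gives $\Pr(F_0)\le G_r(\lambda)$ and we are done. Otherwise, (10) gives
$$\Pr(F_0)\le G_r(\lambda)+\Pr(\exists h:N(h)\le x_0).$$
The first fact, or the identity $A_0(p)=e^{-n\,\mathrm{kl}(0,p)}$ when $x_0=0$, shows that
$$x_0<np,\qquad n\,\mathrm{kl}(x_0/n,p)\ge(1-o(1))\lambda.\tag{12}$$
Also, $4^{-np}\le(1-p)^n<e^{-\lambda}$, so eventually $np>1$.

We use symmetrization with a long ghost sample [21]. Let $k=\lceil\log(n/d)\rceil$, and let $N'(h)$ count errors on $(k-1)n$ fresh points. Every model has loss at least $p$, so the second fact gives
$$\Pr(\exists h:N(h)\le x_0)\le4\Pr\big(\exists h:N(h)\le x_0,\ N'(h)\ge(k-1)np\big).$$
Condition on the unordered pooled sample. It carries at most $(ekn/d)^d$ error patterns. For a pattern with $S$ errors in total, the event on the right is $N(h)\le an$, where
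$$an=\min\{x_0,\ S-(k-1)np\}.$$
It is empty if $a<0$. Otherwise, the pooled mean $S/(kn)$ is at least $p'=p-(p-a)/k>a$. By the third fact, the event has conditional probability at most $e^{-n\,\mathrm{kl}(a,p')}$.

Now $\mathrm{kl}(a,q)=\int_a^q\frac{v-a}{v(1-v)}\,dv$, and the integrand is increasing. Since $p\le1/2$,
$$\mathrm{kl}(a,p)-\mathrm{kl}(a,p')\le\frac{(p-a)^2}{kp(1-p)},\qquad\mathrm{kl}(a,p)\ge\frac{(p-a)^2}{2p(1-p)}.$$
Hence $\mathrm{kl}(a,p')\ge(1-2/k)\,\mathrm{kl}(a,p)\ge(1-2/k)\,\mathrm{kl}(x_0/n,p)$. Combining this with (12),
$$\Pr(\exists h:N(h)\le x_0)\le4(ekn/d)^de^{-(1-o(1))\lambda}=e^{-(\eta/2-o(1))D}\to0.$$

*Part 2.* We use a standard hard class (see, e.g., [22]). Let $\mu=(1-\eta/2)\log(n/d)$ and $J=\lfloor n/\mu\rfloor$. The input is uniform on $J$ points, the label is 0, and $\mathcal H$ consists of the indicators of the $d$-element subsets. Its VC dimension is at most $d$, and every model has loss $d/J\to0$. Fix any model as $h^*$.

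The number of unobserved points has mean $J(1-1/J)^n=d(n/d)^{\eta/2+o(1)}$. Its variance is at most its mean, since the corresponding indicators are negatively correlated. With probability tending to one, at least $d$ points are therefore unobserved, and some model makes no errors.

Meanwhile, $N(h^*)$ is binomial with mean $(1-\eta/2+o(1))D$. It thus exceeds $(1-\eta)D\ge et$ with probability tending to one. Finally, $y>et$ implies $0\prec y$, because $u(0)\le t/n$ and the Chernoff bound give
$$B_y(u(0))\le e^{-t}(et/y)^y<\alpha.$$
Breaking the tie in favor of $h^*$ completes the proof. □

### C. Proof of Proposition 3

*Part 1.* Let $S$ be a sum of $n$ i.i.d. variables in $[0,1]$, each with mean $p$. Bentkus [23, Eq. (1.1)] proved that $\Pr(S\ge y)\le eB_y(p)$ for integer $y$. By reflection, $\Pr(S\le x)\le eA_x(p)$ for integer $x$. Hence each of
$$V=B_{\lfloor N(h^*)\rfloor}(L^*),\qquad W_h=A_{\lceil N(h)\rceil}(L(h))$$
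is at most $v$ with probability at most $ev$. The derivation of (11) applies unchanged to the rounded counts, which proves the bound. The lower bound (4) still applies because the 0-1 loss is a special case.

*Part 2.* Let $w=\sqrt{t/(2n)}$. On $F_0$, some $h$ satisfies $\hat L(h^*)-\hat L(h)>2w$. Since $L(h)\ge L^*$, either
$$\hat L(h^*)-L^*>(1-s/4)w\qquad\text{or}\qquad L(h)-\hat L(h)>(1+s/4)w.$$
Hoeffding's inequality [20] gives
$$\Pr(F_0)\le e^{-(1-s/4)^2t}+e^{st}e^{-(1+s/4)^2t}=2e^{-(1-s/4)^2t}.$$

For the converse, let the models' errors be independent fair coins. As $n\to\infty$, $\Pr(F_0)$ tends to
$$\Pr\Big(Z_1-\min_{2\le i\le K}Z_i>\sqrt{8t}\Big),$$
where the $Z_i$ are independent standard normal variables. The minimum is $-(1+o(1))\sqrt{2\log K}$ in probability. Since $\log K\ge st$ with $s>4$, this probability tends to one as $\delta\to0$. □
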